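\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\def\R{\mathbb{R}}
\def\C{\mathcal{C}}
\def\F{\mathcal{F}}
\def\X{\mathcal{X}}
\def\Ll{\mathcal{L}(\lambda)}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\bv{\mathbf{v}}
\def\bu{\mathbf{u}}
\def\A{\mathbf{A}}
\def\D{\mathbf{D}}
\def\I{\mathbf{I}}
\def\M{\mathbf{M}}
\def\U{\mathbf{U}}
\def\V{\mathbf{V}}
\def\L{\mathbf{L}}
\def\Ln{\mathbf{L}_{\mathrm N}}
\def\Lno{\mathbf{L}_{\mathrm N_0}}

\title{Spectral Clustering, Maximum Margins and Level Sets\\ by Counting Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hofmeyr showed that spectral clustering tends to the maximum margin partition as the scaling parameter vanishes. He also showed that, once low density points are discarded, it consistently estimates the components of a density level set and their number. We give a short, self-contained proof of these results which treats all three of his graph Laplacians together. Combinations of the leading eigenvectors vary little within a cluster. Imposing linear conditions at one point of each cluster then yields both the separation of the clusters and the eigenvalue gap, with no matrix perturbation theory. The resulting bounds are sharper than the original ones. Some of the original statements are false in part of their printed range; we give counterexamples and prove corrected forms.
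\end{abstract}

\section{Introduction}

The margin of a partition of a data set is the least distance between points in different parts. A large margin is a natural goal for clustering, but a few stray observations can determine which partition has the largest one. If observations of low estimated density are first set aside, those that remain approximate a level set
\[
\Ll=\{\x\in\R^d : p(\x)\ge\lambda\}
\]
of the underlying density $p$. The wide gaps in the data are then the gaps between the connected components of $\Ll$, which are the clusters in the sense of \citet{hartigan}.

\citet{hofmeyr} proved that spectral clustering finds both kinds of cluster. For a fixed data set, the leading Laplacian eigenvectors reveal the maximum margin partition as the scaling parameter tends to zero. For a growing truncated sample, they almost surely reveal the components of $\Ll$, and the eigenvalues reveal how many there are. The hardest step in his proof is to show that different clusters stay apart in the eigenvector representation. He shows that a weighted matrix of cluster centres is nearly orthogonal, compares it with its polar factor, and extends the comparison through three corollaries.

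In this paper that step is replaced by a dimension count. Given two points in different clusters, some normalised combination of the first $k$ eigenvectors takes opposite values at these points and vanishes at one point of every other cluster, because these are only $k-1$ linear conditions. The combination is nearly constant on each cluster and cannot be small everywhere. Its two opposite values must therefore be far apart. The same count with $k+1$ eigenvectors bounds the next eigenvalue from below. For the statistical result we need to control the density estimate only at the sample points, and Bernstein's inequality is enough for this.

The printed statements require three corrections, concerning a constant, a scaling sequence, and a rate condition which the original proof uses but which its hypotheses do not imply. Remarks~\ref{rem:margin} and~\ref{rem:level} compare the statements exactly. All references to Hofmeyr's results are to the arXiv version of December 2018.

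Section~\ref{sec:related} describes earlier work and the ideas taken from it. Section~\ref{sec:spectral} puts the three Laplacians in a common form. The bounds on eigenvectors and eigenvalues are proved in Sections~\ref{sec:evec} and~\ref{sec:eval}, and are applied to maximum margins in Section~\ref{sec:margin} and to level sets in Section~\ref{sec:level}. Section~\ref{sec:discussion} closes with a discussion. The counterexamples, on which no proof depends, are in the appendix.

\section{Relation to Existing Work}\label{sec:related}

The results proved here are due to \citet{hofmeyr}, and we know of no proof of them other than his. Spectral clustering on an estimated level set was studied earlier by \citet{pelletier}, for a fixed bandwidth and a compactly supported kernel.

There are two established ways to show that clusters separate in a spectral embedding. The first treats the Laplacian as a perturbation of that of a disconnected graph \citep{ng,arias,little,boedihardjo}. Of these papers, \citet{arias} and \citet{little} are the nearest to our setting, as they also remove outliers and bound the eigenvalue gap. The second way is the structure theorem of \citet{peng}, simplified and strengthened by \citet{macgregor}. Both start from an eigenvalue gap, deduce that the leading eigenspace is close to the span of the cluster indicators, and convert this into information about the embedded points. The separation argument below needs none of these three steps.

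Several of our ingredients are well known. Testing the Laplacian on vectors that are constant on clusters is the easy half of the higher order Cheeger inequality \citep{lee}. Bounding differences along paths is classical \citep{diaconis}, and Hofmeyr also obtains his within cluster bound by chaining short edges. Bounding an eigenvalue through vectors that vanish on a few vertices is the argument used for sampling sets by \citet{pesenson} and \citet{fuhr}. Our treatment of the truncated sample follows the usual pattern in density clustering \citep{chaudhuri,rinaldo}. The step we have not seen elsewhere is the use of a dimension count to separate the clusters.

\section{Graph Laplacians and Spectral Clustering}\label{sec:spectral}

Let $\X=\{\x_1,\dots,\x_n\}\subset\R^d$ with $n\ge2$. Let $K$ be a positive, non-increasing function with $K(0)=1$, and write $K_\sigma(x)=K(x/\sigma)$. The affinity matrix has entries $\A_{ij}=K_\sigma(\|\x_i-\x_j\|)$, and $\D$ is the diagonal matrix of its row sums. The unnormalised Laplacian $\L=\D-\A$ satisfies
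\begin{equation}\label{eq:energy}
\bv^\top\L\bv=\sum_{i<j}\A_{ij}(v_i-v_j)^2 .
\end{equation}
See \citet{luxburg} for background. Deleting the loops of the graph replaces $\D$ by $\D-\I$ and does not change $\L$. So $\L$, the normalised Laplacian $\Ln$ and the loopless normalised Laplacian $\Lno$ are all of the form $\M^{-1/2}\L\M^{-1/2}$, with
\[
\M=\I,\qquad \M=\D,\qquad \M=\D-\I
\]
respectively. The choice of $\M$ will matter only through
\[
\mu=\min_i\M_{ii}\qquad\text{and}\qquad \tau=\sum_i\M_{ii}\le n^2 .
\]

Let $0=e_1\le\dots\le e_n$ be the eigenvalues of $\M^{-1/2}\L\M^{-1/2}$, let the columns of $\U$ be any corresponding orthonormal eigenvectors, and put $\V=\M^{-1/2}\U$. To find $k$ clusters, spectral clustering represents $\x_i$ by the first $k$ entries of row $i$ of $\V$. We study the distances
\[
d_{ij}=\|\V_{i,1:k}-\V_{j,1:k}\| .
\]
Let $\F_m$ be the $m$-dimensional span of the first $m$ columns of $\V$, and call $\bv$ \emph{normalised} if $\bv^\top\M\bv=1$. The normalised vectors of $\F_m$ are the vectors $\V_{:,1:m}\bu$ with $\|\bu\|=1$. Three facts follow at once:
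\begin{align}
&\bv^\top\L\bv\le e_m\quad\text{for every normalised }\bv\in\F_m,\label{eq:rayleigh}\\
&d_{ij}=\max\{|v_i-v_j| : \bv\in\F_k\text{ normalised}\},\label{eq:dual}\\
&\max_i|v_i|\ge\tau^{-1/2}\quad\text{for every normalised }\bv.\label{eq:large}
\end{align}

\section{From Spectral Clustering to Maximum Margins and Level Sets}

We first bound the eigenvectors and eigenvalues for an arbitrary partition. Both theorems then follow by substituting into these bounds.

\subsubsection*{Notation and Terminology}

Distances are Euclidean, and $d(\x,S)$ is the distance from a point to a set. A finite set is \emph{connected at distance $\delta$} if it cannot be split into two non-empty parts more than $\delta$ apart. Equivalently, any two of its points are joined by a path in the set whose steps have length at most $\delta$.

We call $\C_1,\dots,\C_k$ a \emph{$(\delta,\Delta)$-partition} of $\X$ if each cluster $\C_l$ is non-empty and connected at distance $\delta$, and different clusters are at least $\Delta$ apart. For such a partition we put
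\[
a=K_\sigma(\delta),\qquad b=K_\sigma(\Delta),\qquad \eta=n\sqrt{\frac{b}{a\mu}} .
\]
For $\L$ and $\Ln$ we have $\mu\ge1$. For $\Lno$ we have $\mu\ge a$ provided that every cluster has at least two points, since each point then has a neighbour within $\delta$.

\subsubsection*{Assumptions on the Kernel}

The assumptions are Hofmeyr's. For $\L$ and $\Ln$ they are as follows.
\begin{description}
\item[AK1:] $K$ is positive and non-increasing on $[0,\infty)$.
\item[AK2:] $K(0)=1$, and $c_KK(\|\cdot\|)$ is a probability density on $\R^d$ for some constant $c_K$.
\item[AK3:] For some $A,\alpha>0$, we have $K(x)\le A\exp(-(x-y)^\alpha)K(y)$ whenever $0\le y\le x$.
\end{description}
For $\Lno$ the kernel is $K(x)=\exp(-x^\alpha)$ with $\alpha>0$, which satisfies AK1 and AK2. In both cases there is a $\theta\in(0,1)$ such that
\begin{equation}\label{eq:tail}
K(x)\le A\exp(-\theta x^\alpha)K(y)\qquad\text{for }0\le y\le x/2 .
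\end{equation}
Indeed, take $\theta=2^{-\alpha}$ in the first case, and $A=1$, $\theta=1-2^{-\alpha}$ in the second. Setting $y=0$ shows that the kernel has finite moments.

\subsubsection*{Assumptions on the Density}

These are also Hofmeyr's, and are used only in Section~\ref{sec:level}. We fix $\lambda>0$, and suppose that $\Ll$ has $c$ components, with $1\le c<\infty$.
\begin{description}
\item[A1:] $p$ is differentiable and $\|\nabla p\|\le\kappa$.
\item[A2:] For some $C,\gamma>0$, we have $d(\x,\Ll)\le C(\lambda-p(\x))$ whenever $\lambda-\gamma\le p(\x)\le\lambda$.
\end{description}
A Lipschitz density is bounded and vanishes at infinity. Hence $\Ll$ and its components are compact.

\subsection{Eigenvector Bounds}\label{sec:evec}

The first lemma controls distances both within and between clusters.

\begin{lemma}\label{lem:evec}
For any $(\delta,\Delta)$-partition into $k$ clusters, and for each of the three Laplacians,
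\begin{align*}
d_{ij}&\le\eta &&\text{if $\x_i,\x_j$ lie in the same cluster},\\
d_{ij}&\ge2\tau^{-1/2}-2\eta &&\text{if they lie in different clusters}.
\end{align*}
\end{lemma}

\begin{proof}
If $\bv$ is constant on each cluster, then by \eqref{eq:energy},
\[
\bv^\top\L\bv\le b\sum_{i<j}(v_i-v_j)^2\le nb\|\bv\|^2\le\frac{nb}{\mu}\,\bv^\top\M\bv .
\]
Such vectors form a space of dimension $k$, so the min--max principle gives
\begin{equation}\label{eq:ek}
e_k\le nb/\mu .
\end{equation}
Two points $\x_i,\x_j$ of one cluster are joined by a path of fewer than $n$ distinct edges, each of weight at least $a$. The Cauchy--Schwarz inequality along this path, with \eqref{eq:energy} and \eqref{eq:rayleigh}, gives
\begin{equation}\label{eq:path}
(v_i-v_j)^2\le\frac na\,\bv^\top\L\bv\le\frac{ne_m}{a}\qquad\text{for every normalised }\bv\in\F_m .
\end{equation}
For $m=k$ the right hand side is at most $\eta^2$. By \eqref{eq:dual}, this proves the first bound.

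Now let $\x_i,\x_j$ lie in different clusters, and choose one point from each of the other $k-2$ clusters. Since $\dim\F_k=k$, some normalised $\bv\in\F_k$ vanishes at the chosen points and satisfies $v_i=-v_j$. Every entry of $\bv$ is within $\eta$ of $v_i$, $-v_i$ or $0$. So \eqref{eq:large} and \eqref{eq:dual} give
\[
\tau^{-1/2}\le|v_i|+\eta=\tfrac12|v_i-v_j|+\eta\le\tfrac12d_{ij}+\eta . \qedhere
\]
\end{proof}

\subsection{Eigenvalue Bounds}\label{sec:eval}

With one more eigenvector, we can force a zero in every cluster.

\begin{lemma}\label{lem:eval}
For any $(\delta,\Delta)$-partition into $k<n$ clusters, and for each of the three Laplacians,
\[
e_k\le\frac{nb}{\mu},\qquad e_{k+1}\ge\frac{a}{n\tau}\ge\frac{a}{n^3}.
\]
\end{lemma}

\begin{proof}
The first bound is \eqref{eq:ek}. Some normalised $\bv\in\F_{k+1}$ vanishes at one point of each cluster. By \eqref{eq:large} and \eqref{eq:path}, $\tau^{-1}\le\max_iv_i^2\le ne_{k+1}/a$.
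\end{proof}

\subsection{Convergence to the Maximum Margin Partition}\label{sec:margin}

If $\delta<\Delta$, a $(\delta,\Delta)$-partition is the unique maximum margin partition into $k$ parts. Indeed, any other partition into $k$ parts splits some $\C_l$, and so has margin at most $\delta$.

\begin{theorem}\label{thm:margin}
Let $\C_1,\dots,\C_k$ be a $(\delta,\Delta)$-partition of $\X$ with $\delta<\Delta$.
\begin{enumerate}
\item For $\L$ and $\Ln$, let $z>0$ and $0<\sigma\le(\Delta-\delta)\log(An^{z/3})^{-1/\alpha}$. Then
\[
d_{ij}\le n^{1-z/6}\ \text{ within clusters},\qquad d_{ij}\ge2\tau^{-1/2}-2n^{1-z/6}\ \text{ between clusters}.
\]
\item For $\Lno$, suppose that every cluster has at least two points and that $\Delta^\alpha>2\delta^\alpha$. Let $z\ge6$ and $0<\sigma^\alpha\le(\Delta^\alpha-2\delta^\alpha)/\log(n^z)$. Then
\[
d_{ij}\le n^{1-z/2}\ \text{ within clusters},\qquad d_{ij}\ge1/n\ \text{ between clusters}.
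\]
In particular, the ratio of any within cluster distance to any between cluster distance is at most $n^{(4-z)/2}$.
\end{enumerate}
In each case, as $\sigma\to0$, the within cluster distances tend to zero and the between cluster distances stay bounded away from zero.
\end{theorem}

\begin{proof}
In part 1, $\mu\ge1$ and AK3 gives $b/a\le A\exp(-(\Delta-\delta)^\alpha/\sigma^\alpha)\le n^{-z/3}$, so $\eta\le n^{1-z/6}$. In part 2, $\mu\ge a$ and $b/a^2=\exp(-(\Delta^\alpha-2\delta^\alpha)/\sigma^\alpha)\le n^{-z}$, so $\eta\le n^{1-z/2}\le1/(2n)$. Now apply Lemma~\ref{lem:evec}, recalling that $\tau\le n^2$. For the last statement let $z\to\infty$.
\end{proof}

\begin{remark}\label{rem:margin}
The corresponding results are Lemmas 12, 14 and 15 of \citet{hofmeyr}. For $\L$, where $\tau=n$, his bounds are $(k^3/n^{z-9})^{1/6}$ and $\sqrt{2/n}-6(k^{27}/n^{z-15})^{1/24}$, with $z>15$. Part 1 improves both.

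For $\Ln$ he states the same bounds with $18$ in place of $15$. Part 1 gives the first always, and the second whenever $\tau\le2n$. This holds for all small $\sigma$, since $\D\to\I$ when the points are distinct. In general the term $\sqrt{2/n}$ is incorrect for $\Ln$, and $2\tau^{-1/2}$ is attained (Example~\ref{ex:constant}).

For $\Lno$, part 2 gives his ratio bound under weaker conditions. He requires $z\ge10$ and $\sigma^\alpha<(\Delta^\alpha-3\delta^\alpha)/\log(13^8k^9n^z)$.
\end{remark}

\subsection{Consistent Estimation of Level Set Components}\label{sec:level}

Let $X_1,X_2,\dots$ be independent with density $p$. Fix $0<\epsilon<1$, $s>0$ and $\nu>1/\alpha$, and suppose that for all large $n$,
\begin{equation}\label{eq:band}
n^{-1/(d+1)}<\sigma_n<(\log n)^{-\nu}.
\end{equation}
Put
\[
\hat p_n(\x)=\frac{c_K}{n\sigma_n^d}\sum_{i=1}^nK_{\sigma_n}(\|\x-X_i\|),\qquad S_n=s\sigma_n^{1-\epsilon},\qquad t_n=\sigma_n^{-\sqrt\epsilon}.
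\]
We say that $X_j$ is \emph{retained} at stage $n$ if $j\le n$ and $\hat p_n(X_j)>\lambda-S_n$. Form any of the three Laplacians on the retained points, with scale $\sigma_n$. Let $e_l^{(n)}$ be its eigenvalues, and let $d_{ij}^{(n)}$ be the distance between the representations of $X_i$ and $X_j$, with $k=c$. If either point is not retained, set $d_{ij}^{(n)}=1$.

A point with $p(X_j)=\lambda$ may be lost when the noise in $\hat p_n$ exceeds $S_n$. Either of the following conditions rules this out:
\[
\text{(R)}\quad \frac{n\sigma_n^dS_n^2}{\log n}\to\infty,\qquad\qquad \text{(Z)}\quad P\big(p(X_1)=\lambda\big)=0 .
\]
Condition (R) follows from \eqref{eq:band} when $\epsilon>1/2$. It holds for every $\epsilon$ when $\sigma_n\ge n^{-1/(d+2)}$, and so for the usual bandwidth of order $n^{-1/(d+4)}$.

All the probability we need is in the next lemma.

\begin{lemma}\label{lem:sample}
Assume (R) or (Z). The following hold with probability one.
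\begin{enumerate}
\item $\max_{j\le n}|\hat p_n(X_j)-p(X_j)|\to0$.
\item For each $j$ and all large $n$, $X_j$ is retained if and only if $X_j\in\Ll$.
\item There are $r_n\to0$ such that, for all large $n$, every retained point is within $r_n$ of $\Ll$, and every point of $\Ll$ is within $r_n$ of two retained points. Under (R), $r_n=O(S_n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use Bernstein's inequality \citep[Chapter 2]{boucheron} in the following form. The mean $\bar Y$ of $m$ independent copies of a variable $Y\in[0,B]$ satisfies
\[
P(|\bar Y-EY|\ge x)\le2\exp\Big(-\frac{mx^2}{2B(EY+x)}\Big).
\]
Given $X_j$, the variables $c_K\sigma_n^{-d}K_{\sigma_n}(\|X_j-X_i\|)$, $i\ne j$, are independent and lie in $[0,c_K\sigma_n^{-d}]$. By A1 their mean is $p(X_j)+O(\sigma_n)$, uniformly in $X_j$. Take $x$ to be a large multiple of $\sqrt{\log n/(n\sigma_n^d)}$, which tends to zero by \eqref{eq:band}. The probability above is then $O(n^{-3})$. Including the term $i=j$ changes the average by $O(1/(n\sigma_n^d))=o(x)$. A union bound over $j$ and the Borel--Cantelli lemma now give, almost surely,
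\[
g_n:=\max_{j\le n}|\hat p_n(X_j)-p(X_j)|=O\Big(\sigma_n+\sqrt{\log n/(n\sigma_n^d)}\Big).
\]
This proves part 1, and part 2 for points with $p(X_j)\ne\lambda$. Retained points have $p>\lambda-S_n-g_n$, so by A2 they lie within $C(S_n+g_n)$ of $\Ll$ for large $n$.

\emph{Suppose that (R) holds.} Then $g_n+\kappa\sigma_n=o(S_n)$, so for large $n$ every $X_j$, $j\le n$, within $\sigma_n$ of $\Ll$ is retained. This completes part 2. Cover $\Ll$ by $O(\sigma_n^{-d})=O(n)$ balls of radius $\sigma_n$ with centres in $\Ll$. For large $n$ we have $p\ge\lambda/2$ on each ball, so its probability $q$ is at least a constant times $\sigma_n^d$. It holds fewer than two of $X_1,\dots,X_n$ with probability at most $n(1-q)^{n-1}$. Since $n\sigma_n^d>n^{1/(d+1)}$, these probabilities have a finite sum over all balls and all $n$. By the Borel--Cantelli lemma, part 3 holds with $r_n=2\sigma_n+C(S_n+g_n)$.

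\emph{Suppose that (Z) holds.} Then part 2 is already proved. We claim that $\{p>\lambda\}$ is dense in $\Ll$. If not, $p\le\lambda$ on an open ball of some radius $2\rho$ about some $\y\in\Ll$. By (Z) there is an $\x\notin\Ll$ with $\|\x-\y\|<\rho$. A point $\z$ of $\Ll$ nearest to $\x$ lies in the ball, so it is a local maximum and $\nabla p(\z)=0$. As $\xi\downarrow0$, the point $\z+\xi(\x-\z)$ therefore has density $\lambda-o(\xi)$, while its distance from $\Ll$ is $\xi\|\x-\z\|$. This contradicts A2 and proves the claim.

For each integer $m\ge1$, cover $\Ll$ by finitely many open balls of radius $1/m$ with centres in $\Ll$. By the claim, each almost surely holds two sample points with $p>\lambda$, and these are eventually retained. So the least $r_n$ allowed in part 3 satisfies $\limsup r_n\le2/m$ for every $m$.
\end{proof}

We can now prove the main theorem, for the three Laplacians at once.

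\begin{theorem}\label{thm:level}
For each of $\L$, $\Ln$ and $\Lno$, the following hold with probability one.
\begin{enumerate}
\item Assume (R) or (Z). For all $i,j$ and every component $\ell$ of $\Ll$,
\begin{align*}
X_i,X_j\in\ell\quad&\Longrightarrow\quad n^h\exp(t_n^\alpha)\,d_{ij}^{(n)}\to0\ \text{ for every }h\in\R,\\
X_i\in\ell,\ X_j\notin\ell\quad&\Longrightarrow\quad\liminf_{n\to\infty}\,n\sigma_n^{d/2}d_{ij}^{(n)}>0 .
\end{align*}
In particular, $nd_{ij}^{(n)}\to0$ in the first case and $nd_{ij}^{(n)}\to\infty$ in the second.
\item Assume (R) and $\nu>1/(\alpha\sqrt\epsilon)$. For any $H>0$ and $h\in\R$, let $f_n=Hn^hK(t_n)$. Then
\[
e_l^{(n)}/f_n\to0\ \text{ for }l\le c,\qquad e_{c+1}^{(n)}/f_n\to\infty .
\]
Hence the number of eigenvalues below $f_n$ is eventually equal to $c$.
\end{enumerate}
\end{theorem}

\begin{proof}
Work on the event of Lemma~\ref{lem:sample}, with $n$ large. Fix $\Delta>0$ such that different components are more than $2\Delta$ apart. To each component $\ell$ assign the retained points within $r_n$ of it. This partitions the retained points into $c$ clusters, which are at least $\Delta$ apart and have at least two points each.

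Each cluster is connected at distance $2r_n$. Otherwise it would split into two parts with disjoint closed $r_n$-neighbourhoods. Both neighbourhoods would meet $\ell$, and together they would cover it, which is impossible as $\ell$ is connected. We thus have a $(2r_n,\Delta)$-partition, with
\[
a=K(2r_n/\sigma_n),\qquad b=K(\Delta/\sigma_n).
\]
At most $n$ points are retained, so Lemmas~\ref{lem:evec} and~\ref{lem:eval} remain valid with $n$ denoting the full sample size.

For any non-negative $y_n=o(1/\sigma_n)$ we have, for large $n$,
\begin{equation}\label{eq:omega}
\frac{b}{\mu K(y_n)}\le\omega_n:=A\exp(-\theta\Delta^\alpha/\sigma_n^\alpha).
\end{equation}
For $\L$ and $\Ln$ this follows from \eqref{eq:tail}, as $\mu\ge1$. For $\Lno$ we have $\mu\ge a$, so the left hand side is at most $\exp(-(\Delta^\alpha-o(1))/\sigma_n^\alpha)$, and $\theta<1$. Both $\log n$ and $t_n^\alpha$ are $o(\sigma_n^{-\alpha})$, and hence
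\begin{equation}\label{eq:small}
n^h\exp(t_n^\alpha)\sqrt{\omega_n}\to0\qquad\text{for every }h\in\R .
\end{equation}

\emph{Part 1.} Taking $y_n=2r_n/\sigma_n$ in \eqref{eq:omega} gives $\eta\le n\sqrt{\omega_n}$. Each sample point of $\ell$ eventually belongs to the cluster of $\ell$, so the first implication follows from Lemma~\ref{lem:evec} and \eqref{eq:small}.

For the second, if $X_j\notin\Ll$ then eventually $d_{ij}^{(n)}=1$, and $n\sigma_n^{d/2}\to\infty$. Otherwise $X_i$ and $X_j$ eventually lie in different clusters. The degree of a retained point $X$ is at most $n\sigma_n^d\hat p_n(X)/c_K$, which is uniformly $O(n\sigma_n^d)$. Since also $n\sigma_n^d\ge1$, we have $\tau=O(n^2\sigma_n^d)$ for all three choices of $\M$. Now use $d_{ij}^{(n)}\ge2\tau^{-1/2}-2\eta$ and $n\eta\to0$.

\emph{Part 2.} Lemma~\ref{lem:eval} and \eqref{eq:omega} with $y_n=t_n$ give $e_c^{(n)}/K(t_n)\le n\omega_n$. So $e_c^{(n)}/f_n\to0$ by \eqref{eq:small}. Under (R), $2r_n/\sigma_n=O(\sigma_n^{-\epsilon})=o(t_n)$, so Lemma~\ref{lem:eval} and \eqref{eq:tail} give
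\[
\frac{e_{c+1}^{(n)}}{K(t_n)}\ge\frac{K(2r_n/\sigma_n)}{n^3K(t_n)}\ge\frac{\exp(\theta t_n^\alpha)}{An^3}.
\]
This grows faster than every power of $n$, because $t_n^\alpha>(\log n)^{\alpha\nu\sqrt\epsilon}$ and $\alpha\nu\sqrt\epsilon>1$.
\end{proof}

\begin{remark}\label{rem:level}
Part 1 corresponds to Lemmas 18--20 of \citet{hofmeyr}, and part 2 to his Lemmas 21--23. There are two corrections.

First, his statements mention neither (R) nor (Z). His proofs all pass through the assertion, in the proof of his Lemma 17, that $\sqrt{\log(1/\sigma_n)/(n\sigma_n^d)}=o(S_n)$. This is equivalent to (R): both hold where $\sigma_n\ge n^{-1/(d+2)}$, and elsewhere $\log(1/\sigma_n)$ has the order of $\log n$. It does not follow from \eqref{eq:band} when $\epsilon\le1/2$. Theorem~\ref{thm:level} therefore covers every case to which his argument applies, and (Z) extends the eigenvector result to the whole printed range of parameters. Part 1 is false if both conditions are dropped (Example~\ref{ex:plateau}). Part 2 is false if (R) is dropped, even under (Z) (Example~\ref{ex:island}, for $\L$ and $\Ln$). We do not claim that these are the weakest possible conditions.

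Second, for $\Lno$ he multiplies $d_{ij}^{(n)}$ by $w_n=n^{1/2}\exp(t_n^\alpha)$ rather than by $n$. Part 1 gives his limit $0$ directly. It gives his limit $\infty$ whenever $w_n/(n\sigma_n^{d/2})\to\infty$, and in particular under his final requirement $\nu>1/(\alpha\sqrt\epsilon)$. Under $\nu>1/\alpha$ alone that limit can fail, because our lower bound has the exact order (Example~\ref{ex:scaling}).
\end{remark}

\section{Discussion}\label{sec:discussion}

The link between spectral clustering, maximum margins and level sets rests on two facts. A normalised combination of leading eigenvectors varies little within a cluster, and it must be large somewhere. Prescribing its behaviour at one point per cluster turns these facts into the separation bound and the eigenvalue gap. The normalisation enters only through $\mu$ and $\tau$, so one argument serves all three Laplacians. In particular, the loopless Laplacian, for which Hofmeyr's maximum margin result bounds only a ratio of distances, keeps the clusters a fixed distance apart just as the other two do.

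\appendix
\section{Counterexamples to the Uncorrected Statements}

\begin{example}[The constant for $\Ln$]\label{ex:constant}
Place $n/2$ points at each of two locations $\Delta$ apart, with $n\ge6$ even. Then $\D=\frac n2(1+b)\I$, and $\A$ has eigenvalues $\frac n2(1\pm b)$ and $0$. So $e_2<e_3$, and $\F_2$ consists of the vectors constant on the two groups. By \eqref{eq:dual}, for every $\sigma$ the between cluster distance is
\[
2\tau^{-1/2}<\sqrt8/n<\sqrt{2/n}.
\]
This violates the bound $\sqrt{2/n}-6(k^{27}/n^{z-18})^{1/24}$ for large $z$. Fix such a $z$ and an admissible $\sigma$. By continuity, the violation persists when the points are moved slightly so as to be distinct.
\end{example}

\begin{example}[The scaling for $\Lno$]\label{ex:scaling}
Assume (Z) and $c\ge2$. By the proof of Lemma~\ref{lem:sample}, each component contains a closed ball on which $p>\lambda$. For large $n$ this ball holds at least a fixed fraction of the sample, all of it retained. Divide it into $O(\sigma_n^{-d})$ cells of diameter at most $\sigma_n$. By the Cauchy--Schwarz inequality, at least a constant times $n^2\sigma_n^d$ pairs of distinct points share a cell, and each such pair has affinity at least $K(1)$. The sum of $\M_{ii}$ over each cluster is therefore at least a constant times $n^2\sigma_n^d$.

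A normalised $\bv\in\F_c$ varies by at most $\eta=o(1/n)$ on each cluster, so all its entries are $O(1/(n\sigma_n^{d/2}))$. By \eqref{eq:dual}, the same bound holds for $d_{ij}^{(n)}$ when $X_i$ and $X_j$ lie in different components. Now take $\sigma_n=(\log n)^{-\nu'}$ with $1/\alpha<\nu<\nu'<1/(\alpha\sqrt\epsilon)$. Then $w_n=n^{1/2+o(1)}$, and so $w_nd_{ij}^{(n)}\to0$.
\end{example}

In the last two examples $d=2$, $K(x)=\exp(-x^2)$, $\sigma_n=2n^{-1/3}$ and $\epsilon=1/25$. Then \eqref{eq:band} holds for every $\nu$, but (R) fails.

\begin{example}[Eigenvectors without (R) or (Z)]\label{ex:plateau}
Let $p$ be a smooth radial density which equals $\lambda$ for $\|\x\|\le1$, exceeds $\lambda$ for $1<\|\x\|<2$, crosses $\lambda$ with non-zero slope at radius $2$, and then decreases to zero at radius $3$. Assumptions A1 and A2 hold, and $c=1$. Condition on $X_1$ and $X_2$, both in the open unit disc. Then $\hat p_n(X_1)$ has mean $\lambda+O(\sigma_n)$ and variance of order $1/(n\sigma_n^2)=\sigma_n/8$. Its summands are $O(\sigma_n)$, so it is asymptotically normal by the Lindeberg theorem. Since $S_n=o(\sigma_n^{1/2})$, the point $X_1$ is discarded with probability tending to $1/2$, and then $d_{12}^{(n)}=1$. So $nd_{12}^{(n)}$ does not tend to zero, even in probability.
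\end{example}

\begin{example}[Eigenvalues without (R)]\label{ex:island}
Let $p$ be the standard normal density and $\lambda=p(\mathbf 0)/2$, so that $c=1$. Put $\rho=\sigma_nt_n=\sigma_n^{4/5}$. We show that, with probability bounded away from zero, the retained points split into two parts at least $\rho$ apart. On that event \eqref{eq:ek} gives $e_2^{(n)}\le nK(t_n)$ for $\L$ and $\Ln$. So $e_2^{(n)}/f_n$ does not tend to infinity almost surely when $H=h=1$.

Define the \emph{local degree} of a point as the sum of its affinities to points at distance less than $\rho/2$. Call the point \emph{heavy} if its local degree exceeds $T=n\sigma_n^2(\lambda-S_n)/c_K$. Heavy sample points are retained. Retained points have local degree above $T-\zeta$, where $\zeta=nK(t_n/2)$ decays faster than every power of $n$.

First consider a Poisson process of constant intensity $nu$, with $u\in[\lambda/2,3\lambda/2]$. Let $Q$ be a disc of radius $\rho$, and let $Q'$ be the concentric annulus with radii $2\rho$ and $3\rho$. A fixed number $J$ of translates of $Q$ cover $Q'$. The probability that $Q$ holds a heavy point is continuous in $u$. By Chernoff's bound, it tends to $0$ at $u=\lambda/2$ and to $1$ at $u=3\lambda/2$. For large $n$ we may therefore choose $u=u_n$ to make it $1/(2J)$. The local degrees in $Q$ and in $Q'$ depend on disjoint regions. So, with probability at least $1/(4J)$, there is a heavy point in $Q$ and none in $Q'$.

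A point has a neighbour within $\sigma_n$ except with probability $\exp(-\pi nu_n\sigma_n^2)$. Given the number of such neighbours and the positions of all points but one of them, the last contributes $\exp(-W)$ with $W$ uniform on $[0,1]$. This contribution has density at most $3$. The expected number of points of $Q'$ with local degree in $(T-\zeta,T]$ is thus $O(n\zeta+n\exp(-\pi nu_n\sigma_n^2))$, which tends to zero.

Finally, centre $Q$ at a point where $p=u_n$, and restrict all processes to the concentric disc $G$ of radius $4\rho$. The total variation distance between the laws $\mathrm{Binomial}(n,q)$ and $\mathrm{Poisson}(nq)$ is at most $q$ \citep{barbour}. So the sample is within $P(X_1\in G)=o(1)$, in total variation, of a Poisson process of intensity $np$. The Kullback--Leibler divergence of that process from the one of intensity $nu_n$ is
\[
n\int_G\Big(p\log\frac p{u_n}-p+u_n\Big)\le n\int_G\frac{(p-u_n)^2}{u_n}=O(n\rho^4)=O(\sigma_n^{1/5}).
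\]
By Pinsker's inequality, the estimates above transfer to the sample. With probability at least $1/(4J)-o(1)$, there is a retained point in $Q$ and none in $Q'$. With probability tending to one there are also retained points near the origin, outside $G$. This is the required split.
\end{example}

\end{document}
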